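\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,algorithm,algpseudocode,hyperref}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Expect}{\mathop{\mathbf{E}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{argmax}

\title{An Operator Splitting Method for CVaR-Constrained Quadratic Programs
with Smoothed Iteration Count Polylogarithmic in the Number of Scenarios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We describe an operator splitting method for quadratic programs with a
conditional value-at-risk (CVaR) constraint on $m$ scenarios. Its iterations
are as cheap as those of ADMM, but its step sizes can exceed the classical
stability limit by a factor of order $m/\log m$. We prove that it converges
linearly with probability $1-\eta$, provided the vector data (loss offsets,
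linear cost, and right-hand sides) are independent with bounded unimodal
densities and there is a primal-dual solution of bounded size. The matrices are
arbitrary apart from scaling, and linear programs are included. Accuracy
$\epsilon$ takes $T\log(2/\epsilon)$ iterations, where $T$ is polynomial in
$\log m$, the numbers of variables and side constraints, the density and size
bounds, the inverse tail probability, and $1/\eta$. For a strongly convex
objective with linearly independent constraint gradients, only the loss offsets
need be random. In the same model, ADMM with any fixed penalty can need order
$\sqrt m$ iterations to reach primal-dual accuracy $1/m$, even with
over-relaxation, anchoring, or restarts. The main tool is an error bound with
polynomial constants that holds for any bounded monotone relation at a random
point.
\end{abstract}

\clearpage
\tableofcontents
\clearpage

\section{Introduction}
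Tail risk is usually estimated from scenarios, and a good estimate takes a great
many of them. Luxenberg, P\'erez-Pi\~neiro, Diamond, and Boyd \cite{cvqp} solve
CVaR-constrained quadratic programs with millions of scenarios by combining the
alternating direction method of multipliers (ADMM) with an $O(m\log m)$
projection. The cost of an iteration is then nearly linear in the number $m$ of
scenarios.

This leaves the number of iterations. Splitting methods converge linearly on
quadratic programs, but the rate depends on a condition number that deteriorates
as scenarios crowd around the value-at-risk. We ask whether a method with equally
cheap iterations can reach high accuracy in a number of iterations that hardly
depends on $m$.

We show that it can, in the sense of smoothed analysis. The matrices are fixed
arbitrarily, and the vector data carry independent noise. If a primal-dual
solution of bounded size exists, the iteration count of our method is
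polylogarithmic in $m$, logarithmic in the accuracy, and polynomial in the other
parameters (Theorem~1). For strongly convex problems with linearly independent
constraint gradients, noise in the scenario losses suffices (Theorem~2). With
fixed step sizes that obey the classical condition, order $\sqrt m$ iterations
can be necessary for primal-dual accuracy $1/m$ (Theorem~3). The dependence on
$m$ therefore improves exponentially.

The proof has two parts. First, the classical step size condition allows for all
$m$ dual variables oscillating together. Only scenarios very close to the
value-at-risk can oscillate freely, and there are few of them, so far longer
steps are stable. Second, the solution is well conditioned when changes in the
losses are measured in the $\ell_\infty$ norm and changes in the multipliers in
the $\ell_1$ norm. The long steps let the method use this conditioning.

\subsection{Conditional value-at-risk}
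Fix a level $\beta\in(0,1)$ and let $\theta=1-\beta$. As in \cite{cvqp}, we take
$\theta m$ to be an integer. The CVaR \cite{ru} of a loss vector $z\in\reals^m$
is the average of its $\theta m$ largest entries,
\[
\phi(z)=\max_{w\in\mathcal W}w^Tz,\qquad
\mathcal W=\{w\mid \ones^Tw=1,~0\le w_i\le 1/(\theta m)\}.
\]
Let $\psi(z)$ be the $\theta m$th largest entry of $z$, which serves as the
value-at-risk. The subdifferential $\partial\phi(z)$ consists of the
$w\in\mathcal W$ with
\begin{equation}\label{e-subdiff}
w_i=1/(\theta m)\quad\mbox{if } z_i>\psi(z),\qquad
w_i=0\quad\mbox{if } z_i<\psi(z).
\end{equation}
Both $\phi$ and $\psi$ are $1$-Lipschitz in the $\ell_\infty$ norm.

\subsection{CVaR-constrained quadratic programs}
We consider the problem
\begin{equation}\label{e-cvqp}
\begin{array}{ll}
\mbox{minimize} & (1/2)x^TPx+q^Tx\\
\mbox{subject to} & \phi(Ax+b)\le\kappa,\quad l\le Bx+c\le u,
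\end{array}
\end{equation}
with variable $x\in\reals^n$. Here $P$ is positive semidefinite,
$A\in\reals^{m\times n}$ has rows $a_i^T$, $B\in\reals^{p\times n}$, and the
nonempty box $[l,u]$ may be unbounded. This is the problem of \cite{cvqp} with
the offsets $b$ and $c$ written out. (There, $b$ is represented by a variable
fixed to one, and $c$ is absorbed in the bounds.) We write $\|\cdot\|$ for the
Euclidean or spectral norm, and scale the constraints so that
\[
\|a_i\|\le1,\quad i=1,\ldots,m,\qquad \|B\|\le1.
\]
We call $\pi=(q,\kappa,c,b)$ the \emph{data vector}.

\paragraph{Solutions.}
Let $S$ be the support function of $[l,u]$. A \emph{solution} is a triple
$\zeta=(x,y,\tilde y)$, with $y=\lambda w$ for some $\lambda\ge0$ and
$w\in\partial\phi(Ax+b)$, that satisfies the KKT conditions
\[
\begin{array}{c}
Px+q+A^Ty+B^T\tilde y=0,\qquad Bx+c\in\partial S(\tilde y),\\[2pt]
\phi(Ax+b)\le\kappa,\qquad \lambda(\phi(Ax+b)-\kappa)=0.
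\end{array}
\]
Throughout, $\lambda$ stands for $\ones^Ty$. The \emph{size} of $\zeta$ is
$\|(x,\lambda,\tilde y)\|$. We measure accuracy by
\[
\dist(\zeta,\zeta')=\|x-x'\|+\|y-y'\|_1+\|\tilde y-\tilde y'\|.
\]

\subsection{Related work}
Our starting point is the solver of \cite{cvqp}, whose projection algorithm we
reuse. Roth and Cui \cite{roth} give a second-order method for the same kind of
problem. Cutting-plane methods \cite{vaidya} need a number of passes over the
scenarios that is independent of $m$, and Portnoy and Koenker \cite{portnoy}
reduce quantile regression to a small problem by preprocessing. We do not improve
on the total running time of such methods. Our subject is what a fixed splitting
iteration can achieve.

The iteration we use has the form of the primal-dual hybrid gradient method
(PDHG) \cite{cp}, or linearized ADMM, and we start from its standard energy
function. For general problems its step size condition can be relaxed only by a
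factor of $4/3$ \cite{hmy}. Line searches \cite{mp} adapt the step to local
estimates of the operator norm. Linear rates are known in terms of sharpness or
subregularity constants \cite{ahll,diaz}. Xiong \cite{xiong} obtains polynomial
iteration bounds for restarted PDHG on random linear programs. Anagnostides and
Sandholm \cite{as} obtain them for gradient methods on zero-sum games, in the
smoothed model of Spielman and Teng \cite{st}. These two results need a random
matrix, and their bounds are polynomial in both of its dimensions. We know of no
earlier high-accuracy bound for a splitting method on \eqref{e-cvqp} that is
polylogarithmic in $m$.

Three ingredients of the proofs have earlier sources. Quadratic growth in an
$\ell_1$ norm, when few points lie near a threshold, is the margin argument of
statistical classification \cite{mt}. Our lemma on monotone relations is a
quantitative counterpart of Mignot's almost everywhere differentiability theorem
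\cite{mignot}, and its volume estimate adapts the approach of Alberti and
Ambrosio \cite{aa}. The proof of Theorem~2 uses a continuous version of the
isolation argument of Beier and V\"ocking \cite{bv}.

\subsection{Outline}
We give the method and state its complexity in \S\ref{s-method}, and collect the
tools in \S\ref{s-prelim}. In \S\ref{s-conv} we show that the long steps are
stable and that an error bound gives a linear rate. The error bounds are proved
in \S\ref{s-eb}, and the lower bound in \S\ref{s-lower}. Some consequences and
limitations are in \S\ref{s-ext}.

\section{The long-step method}\label{s-method}

\subsection{Iteration}
The method has two parameters, a bound $R\ge1$ on the size of a solution and a
proximal weight $\rho$. Let
\[
\mathcal Y=\{\lambda w\mid 0\le\lambda\le R,~w\in\mathcal W\},
\]
a compact convex set. Starting from $x^0=0$, $y^0=y^{-1}=0$, and
$\tilde y^0=\tilde y^{-1}=0$, we repeat
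\begin{align}
x^{k+1}&:=(P+\rho I)^{-1}\left(\rho x^k-q-A^T(2y^k-y^{k-1})
 -B^T(2\tilde y^k-\tilde y^{k-1})\right),\label{e-x}\\
y^{k+1}&:=\argmax_{y\in\mathcal Y}\left(y^T(Ax^{k+1}+b-\kappa\ones)
 -\tfrac12\|y-y^k\|^2-\tfrac12(\ones^Ty-\lambda^k)^2\right),\label{e-y}\\
\tilde y^{k+1}&:=(I-\Pi_{[l,u]})(\tilde y^k+Bx^{k+1}+c),\label{e-yt}
\end{align}
where $\Pi_{[l,u]}$ is projection onto the box.

If we replace $\rho I$ and $\rho x^k$ in \eqref{e-x} by $A^TA+B^TB$ and
$(A^TA+B^TB)x^k$, drop the last term in \eqref{e-y}, and take $R=\infty$, we get
ADMM with unit penalty. The classical theory covers
\eqref{e-x}--\eqref{e-yt} when
\[
\rho I\succeq A^T(I+\ones\ones^T)^{-1}A+B^TB.
\]
The right-hand side is at least $m$ times the sample covariance of the $a_i$.
We will take $\rho$ of order $\log m$.

\subsection{Evaluating the updates}
The update \eqref{e-x} uses one factorization of $P+\rho I$ for the whole run,
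and \eqref{e-yt} is a clipping. For \eqref{e-y}, let $v=y^k+Ax^{k+1}+b$. The
optimality conditions give $y^{k+1}=v-z(\lambda)$, where $z(\lambda)$ is the
unique point with $v-z\in\lambda\partial\phi(z)$, and $\lambda$ is the smallest
nonnegative number for which
\begin{equation}\label{e-stop}
\phi(z(\lambda))\le\kappa+\lambda-\lambda^k\quad\mbox{or}\quad\lambda=R.
\end{equation}
The decrease steps of the projection algorithm in \cite[\S4]{cvqp} trace the
piecewise linear path $z(\lambda)$, at constant cost per piece after sorting. We
run that algorithm with \eqref{e-stop} as its termination test, at a cost of
$O(m\log m)$.

\subsection{Summary}
Algorithm~\ref{a-main} lists the steps. The matrix $A$ is used only in one
product with $A$ and one with $A^T$ per iteration.

\begin{algorithm}[h]
\caption{Long-step splitting}\label{a-main}
\begin{algorithmic}[1]
\State Choose $\rho$ as in \eqref{e-rho} and factorize $P+\rho I$.
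\For{$k=0,1,\ldots$}
\State Compute $x^{k+1}$ from \eqref{e-x}.
\State Sort $v$, follow $z(\lambda)$ until \eqref{e-stop} holds, and set
$y^{k+1}=v-z(\lambda)$.
\State Compute $\tilde y^{k+1}$ from \eqref{e-yt}.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Complexity}
Let $\Phi\ge1$ be a bound on the densities of the random data, and let
$\eta\in(0,1)$ be a failure probability. We use the abbreviations
\[
D=n+p+1,\qquad G=R\Phi/\theta,\qquad s=2(n+1)\log_2(2m+1)+2\log_2(3/\eta),
\]
and fix, before the data are drawn, any
\begin{equation}\label{e-rho}
\rho\ge16s+3200\,G.
\end{equation}
The letter $C$ denotes an absolute constant, which can change from line to line.
We say that the method \emph{converges to $\zeta^\star$ at rate $T$} if, for
every $\epsilon\in(0,1)$,
\[
\dist(\zeta^k,\zeta^\star)\le\epsilon\quad\mbox{for all } k\ge T\log(m\rho/\epsilon).
\]

\paragraph{Theorem 1 (perturbed data).}
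\emph{Fix $P\succeq0$, $A$, $B$, $l$, and $u$, scaled as above. Suppose the
entries of $(q,\kappa,c,b)$ are independent, each with a unimodal density bounded
by $\Phi$. With probability at least $1-\eta$ the following holds. If
\eqref{e-cvqp} has a solution $\zeta^\star$ of size at most $R$, then
Algorithm~\ref{a-main} converges to it at rate}
\[
T=C\rho^7s^8D^{35}G^{30}\eta^{-12}.
\]

The theorem covers any problem whose data vector is perturbed by independent
Gaussian or uniform noise of scale $1/\Phi$. No singular value or Hoffman
constant of $P$, $A$, or $B$ appears in the bound.

\paragraph{Theorem 2 (random losses only).}
\emph{Fix all the data except $b$, and suppose the $b_i$ are independent with
densities bounded by $\Phi$. Let $\gamma\ge1$ satisfy
$I/\gamma\preceq P\preceq\gamma I$ and $\theta m\ge2\gamma s$. With probability
at least $1-\eta$ the following holds. Let $\zeta^\star$, with
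$y^\star=\lambda^\star w^\star$, be a solution of size at most $R$, and let
$\mathcal I$ index the entries of $Bx^\star+c$ within $1/\gamma$ of a bound. If
the matrix $[\,A^Tw^\star~~B_{\mathcal I}^T\,]$ has independent columns, with
smallest singular value at least $1/\gamma$, then Algorithm~\ref{a-main}
converges to $\zeta^\star$ at rate}
\[
T=C\rho^2D\gamma^6\left(s^2G/\eta+\sqrt\rho R\right)^2.
\]

With equality in \eqref{e-rho} and the other parameters fixed, these rates are
$O(\log^{15}m)$ and $O(\log^6m)$. We have not tried to optimize the exponents.

\section{Preliminaries}\label{s-prelim}

\subsection{Saddle points}
We call $\zeta=(x,y,\tilde y)$ a \emph{saddle point for $\pi$} if
\[
Px+q+A^Ty+B^T\tilde y=0,\qquad
y\in\argmax_{y'\in\mathcal Y}\,(y')^T(Ax+b-\kappa\ones),\qquad
Bx+c\in\partial S(\tilde y).
\]
The middle condition says that $y=\lambda w$, where $w\in\partial\phi(Ax+b)$ and
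$\lambda$ maximizes $\lambda(\phi(Ax+b)-\kappa)$ over $[0,R]$. So a solution of
size at most $R$ is a saddle point. We call a saddle point \emph{bounded} if
\[
\|(x,\lambda,\tilde y)\|_\infty\le R_1,\qquad R_1=3\sqrt\rho R.
\]

\paragraph{Monotonicity.}
Let $\zeta^\star$ be a saddle point for $\pi$. The functions
\[
H(y)=(y^\star-y)^T(Ax^\star+b-\kappa\ones),\qquad
\tilde H(\tilde y)=S(\tilde y)-\tilde y^T(Bx^\star+c)
\]
are nonnegative on $\mathcal Y$ and $\reals^p$. Let $\zeta$ be a saddle point for
another data vector $\pi'$, and write $\Delta x=x-x^\star$, $\Delta q=q'-q$, and
so on. The three saddle point conditions give
\[
\begin{array}{c}
\Delta x^T(A^T\Delta y+B^T\Delta\tilde y)=-\Delta x^TP\Delta x-\Delta q^T\Delta x,\\[2pt]
(A\Delta x+\Delta b-\Delta\kappa\ones)^T\Delta y\ge H(y),\qquad
(B\Delta x+\Delta c)^T\Delta\tilde y\ge\tilde H(\tilde y).
\end{array}
\]
Combining them, we get
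\begin{equation}\label{e-mono}
-\Delta q^T\Delta x-\Delta\kappa\Delta\lambda+\Delta c^T\Delta\tilde y
+\Delta b^T\Delta y\;\ge\;\Delta x^TP\Delta x+H(y)+\tilde H(\tilde y)\;\ge\;0.
\end{equation}

\paragraph{Error bound.}
We say that $\pi$ has \emph{error bound} $L\ge1$ if
\begin{equation}\label{e-eb}
\dist(\zeta,\zeta^\star)\le L\|\pi'-\pi\|_\infty
\end{equation}
whenever $\zeta^\star$ is a bounded saddle point for $\pi$ and $\zeta$ is a
bounded saddle point for any $\pi'$. The saddle point conditions define a closed
set, so the set of $\pi$ at which an inequality of this kind fails is
$\sigma$-compact, hence measurable.

\subsection{Spread losses}\label{s-spread}
Let $\delta=s/(24\Phi m)$. We call $b$ \emph{spread} if, for all $x\in\reals^n$
and $\alpha\in\reals$, at most $s$ indices satisfy
$|a_i^Tx+b_i-\alpha|\le\delta$.

\paragraph{Random offsets are spread.}
If the $b_i$ are independent with densities bounded by $\Phi$, then $b$ is spread
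with probability at least $1-\eta/3$.

To see this, suppose more than $s$ of these two-sided inequalities have a common
solution $(x,\alpha)$. They define a nonempty polyhedron in $\reals^{n+1}$. A
minimal face of it is the solution set of at most $n+1$ equations
$a_i^Tx+b_i-\alpha=\pm\delta$. The least-norm solution of these equations then
satisfies the inequality for at least $s-n-1\ge s/2$ other indices.

There are at most $(2m+1)^{n+1}$ choices of indices and signs. Fix one, and
condition on the chosen $b_i$, which determine the least-norm solution. The other
indices satisfy the inequality independently, and their expected number is at
most $2\Phi\delta m=s/12$. By the Chernoff bound, the number reaches $s/2$ with
probability at most $(e/6)^{s/2}\le2^{-s/2}$. The union bound gives
$(2m+1)^{n+1}2^{-s/2}=\eta/3$.

\paragraph{Consequences.}
Let $b$ be spread. Covering an interval by intervals of length $2\delta$ gives,
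for all $x$, $\alpha$, and $t\ge0$,
\begin{equation}\label{e-count}
\#\{i\mid|a_i^Tx+b_i-\alpha|\le t\}\le s(1+t/\delta)=24\Phi m(t+\delta).
\end{equation}
Now let $z=Ax+b$, $\|z'-z\|_\infty\le t$, $w\in\partial\phi(z)$, and
$w'\in\partial\phi(z')$. From \eqref{e-subdiff}, the Lipschitz property of
$\psi$, and \eqref{e-count},
\begin{equation}\label{e-weights}
w_i=w_i'\quad\mbox{if }|z_i-\psi(z)|>2t,\qquad
R\|w-w'\|_1\le24G(2t+\delta).
\end{equation}

\subsection{Monotone relations at a random point}
A set $\mathcal G\subseteq\reals^N\times\reals^N$ is \emph{monotone} if
$(\xi'-\xi)^T(g'-g)\ge0$ for all $(\xi,g),(\xi',g')\in\mathcal G$. It is
\emph{$L$-calm} at a point $\xi$ if $\|g'-g\|\le L\|\xi'-\xi\|$ whenever
$(\xi,g)\in\mathcal G$ and $(\xi',g')\in\mathcal G$.

\paragraph{Lemma (calmness).}
\emph{Let $\mathcal G$ be monotone, with all values $g$ in a cube of side $2r$.
Let $\xi$ be uniform on a box with side lengths $\ell_1,\ldots,\ell_N$, and let
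$\Lambda=\sum_j1/\ell_j$. Then $\mathcal G$ is $L$-calm at $\xi$, except with
probability at most $200N^2r\Lambda/L$.}

\medskip
We first treat smooth maps, and then pass to the general case.

\paragraph{Volume estimate.}
Let $F:\reals^N\to\reals^N$ be smooth and monotone, with values in the cube and
Jacobian $F'$. For $t>0$ and any vector $v$ we have
\[
\|(I+tF')v\|^2\ge\|v\|^2+t^2\|F'v\|^2.
\]
So all singular values of $I+tF'$ are at least one, and the largest is at least
$t\|F'\|$. It follows that $t\|F'\|\le|\det(I+tF')|$. The map
$\xi\mapsto\xi+tF(\xi)$ is injective, and it sends our box into a box with sides
$\ell_j+2tr$. By the change of variables formula,
\[
t\Expect\|F'(\xi)\|\le\prod_j(1+2tr/\ell_j)\le e^{2tr\Lambda}.
\]
Taking $t=1/(2r\Lambda)$ gives $\Expect\|F'(\xi)\|\le6r\Lambda$.

\paragraph{Coordinate directions.}
For $M>0$, consider the property
\begin{equation}\label{e-lines}
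\|F(\xi\pm he_j)-F(\xi)\|\le Mh\quad
\mbox{for all $j$ and all $h\in\{2^i\mid i\in\mathbf Z\}$},
\end{equation}
where $e_j$ is the $j$th unit vector. Apply the one-sided Hardy--Littlewood
maximal inequality, whose constant is one, to $\|F'\|$ on each line of the box
parallel to $e_j$. For a given $j$ and sign, \eqref{e-lines} then fails for some
step inside the box with probability at most $6r\Lambda/M$.

Steps with $h\ge2r\sqrt N/M$ always satisfy \eqref{e-lines}, since the cube has
diameter $2r\sqrt N$. A shorter step can leave the box only if $\xi$ is that
close to a face, which has probability at most $4r\sqrt N\Lambda/M$. In total,
\eqref{e-lines} fails with probability at most $16Nr\Lambda/M$.

\paragraph{General relations.}
A nonempty monotone relation has a maximal monotone extension whose values lie in
the closed convex hull of the original values, and a maximal monotone relation
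with bounded values is defined everywhere. (See \cite[Chapter~21]{bc}, applied to
the inverse relation.) Let $F$ be the least-norm selection of such an extension
of $\mathcal G$. It is Borel measurable.

The mollifications of $F$ are smooth and monotone, take values in the cube, and
converge to $F$ almost everywhere. So for almost every $\xi$ they converge at all
of the countably many points in \eqref{e-lines}. If \eqref{e-lines} fails for $F$
at such a $\xi$, it fails for all sufficiently fine mollifications. By Fatou's
lemma, the bound $16Nr\Lambda/M$ holds for $F$ as well.

\paragraph{All directions.}
Suppose \eqref{e-lines} holds. Take $(\xi',g')\in\mathcal G$ and let
$a=g'-F(\xi)$. Choose $e\in\{\pm e_1,\ldots,\pm e_N\}$ with
$e^Ta\ge\|a\|/\sqrt N$. Let $h\ge2\sqrt N\|\xi'-\xi\|$ be a power of two, and let
$v=e+(\xi-\xi')/h$. Then $\|v\|\le3/2$ and $v^Ta\ge\|a\|/(2\sqrt N)$.
Monotonicity between $\xi+he$ and $\xi'$ says that $v^T(F(\xi+he)-g')\ge0$.
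Therefore
\[
\frac{\|a\|}{2\sqrt N}\le v^Ta\le v^T(F(\xi+he)-F(\xi))\le\frac32Mh.
\]
If $\xi'=\xi$, we let $h\to0$ and find that $F(\xi)$ is the only possible value
of $\mathcal G$ at $\xi$. Otherwise we can take $h\le4\sqrt N\|\xi'-\xi\|$, which
gives $\|a\|\le12NM\|\xi'-\xi\|$. Setting $M=L/(12N)$ proves the lemma.

\section{Convergence}\label{s-conv}
This section is deterministic. We assume that $b$ is spread and that
$\zeta^\star$, with $y^\star=\lambda^\star w^\star$, is a solution of size at most
$R$. We show that if $\pi$ has error bound $L$, the method converges to
$\zeta^\star$ at rate $C\rho^2L^2$.

We stack the dual variables as $Y=(y,\tilde y)$, and write
\[
K=\begin{bmatrix}A\\B\end{bmatrix},\qquad
\|Y\|_*^2=\|y\|^2+(\ones^Ty)^2+\|\tilde y\|^2,
\]
with corresponding inner product $\langle\cdot,\cdot\rangle_*$. Let
\[
e^k=x^k-x^\star,\qquad d^k=Y^k-Y^{k-1},\qquad Q_k=H(y^k)+\tfrac12\|d^k\|_*^2.
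\]
Complementary slackness gives $H(0)=0$, so $Q_0=0$. We set $Q_{-1}=0$.

\subsection{Effect of a dual step}
Let $r=Ax^\star+b-\psi(Ax^\star+b)\ones$. We call scenario $i$ \emph{near} if
$|r_i|\le\delta$, and \emph{far} otherwise. At most $s$ scenarios are near.

For $y=\lambda w\in\mathcal Y$, let $h=y-\lambda w^\star$. Then $\ones^Th=0$ and
$|h_i|\le R/(\theta m)$, and \eqref{e-subdiff} gives $h_ir_i\le0$. Hence
\[
H(y)=(\lambda^\star-\lambda)(\phi(Ax^\star+b)-\kappa)-h^Tr\ge\sum_i|h_i||r_i|.
\]
For any $t>0$, at most $48\Phi mt$ far scenarios have $|r_i|\le t$, by
\eqref{e-count}. The sum of $|h_i|$ over the far scenarios is thus at most
$48Gt+H(y)/t$. Minimizing over $t$, we get
\begin{equation}\label{e-far}
\sum_{i\ \mathrm{far}}|y_i-\lambda w_i^\star|\le14\sqrt{GH(y)}.
\end{equation}

We use \eqref{e-far} on the far scenarios and the Cauchy--Schwarz inequality on
the near ones, and obtain
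\[
\|y^k-y^{k-1}\|_1\le\sqrt s\,\|y^k-y^{k-1}\|+|\lambda^k-\lambda^{k-1}|
+14\sqrt{GH(y^k)}+14\sqrt{GH(y^{k-1})}.
\]
Our scaling gives $\|K^TY\|\le\|y\|_1+\|\tilde y\|$. Another application of
Cauchy--Schwarz, together with \eqref{e-rho}, yields
\begin{equation}\label{e-key}
\|K^Td^k\|^2\le(2s+4+392G)(Q_k+Q_{k-1})\le(\rho/8)(Q_k+Q_{k-1}).
\end{equation}
This inequality takes the place of the classical step size condition. It implies
that, for every $v\in\reals^n$,
\begin{equation}\label{e-cross}
|(Kv)^Td^k|\le(\rho/4)\|v\|^2+(Q_k+Q_{k-1})/8.
\end{equation}

\subsection{Descent}
The optimality conditions of \eqref{e-x}--\eqref{e-yt} say exactly that
$\zeta^{k+1}$ is a saddle point for the data vector $\pi'$ with
\begin{equation}\label{e-pert}
\begin{array}{ll}
q'=q+\rho(x^{k+1}-x^k)+K^T(d^k-d^{k+1}),\quad &
\kappa'=\kappa+\lambda^{k+1}-\lambda^k,\\[2pt]
c'=c-(\tilde y^{k+1}-\tilde y^k), & b'=b-(y^{k+1}-y^k).
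\end{array}
\end{equation}
Substituting in \eqref{e-mono} gives
\[
H(y^{k+1})\le(Ke^{k+1})^T(d^{k+1}-d^k)-\rho(x^{k+1}-x^k)^Te^{k+1}
-\langle d^{k+1},Y^{k+1}-Y^\star\rangle_*.
\]
Let $V_k=(\rho/2)\|e^k\|^2+\frac12\|Y^k-Y^\star\|_*^2-(Ke^k)^Td^k$. Writing the
last two terms as differences of squares, we get
\[
V_{k+1}+Q_{k+1}+(\rho/2)\|x^{k+1}-x^k\|^2\le V_k-(K(x^{k+1}-x^k))^Td^k.
\]
We bound the last term using \eqref{e-cross}. With
\[
W_k=V_k+Q_k/2+Q_{k-1}/4,\qquad
J_k=Q_{k+1}+Q_k+Q_{k-1}+\rho\|x^{k+1}-x^k\|^2,
\]
the result is
\begin{equation}\label{e-descent}
W_{k+1}\le W_k-J_k/8.
\end{equation}
Taking $v=e^k$ in \eqref{e-cross} shows that
\begin{equation}\label{e-equiv}
E_k/8\le W_k\le E_k,\qquad
E_k=\rho\|e^k\|^2+\|Y^k-Y^\star\|_*^2+Q_k+Q_{k-1}.
\end{equation}
Since $\|y^\star\|\le\lambda^\star$, we have $W_0\le\rho R^2/2$, and so
$E_k\le4\rho R^2$ for all $k$. In particular, each $\zeta^{k+1}$ is a bounded
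saddle point for the data \eqref{e-pert}.

\subsection{Linear rate}
From \eqref{e-key} and \eqref{e-pert}, $\|\pi'-\pi\|_\infty^2\le4\rho J_k$. If
$\pi$ has error bound $L$, then \eqref{e-equiv} and \eqref{e-descent} give
\[
W_{k+1}\le\rho\dist(\zeta^{k+1},\zeta^\star)^2+J_k
\le5\rho^2L^2J_k\le40\rho^2L^2(W_k-W_{k+1}).
\]
It follows that
\[
\dist(\zeta^k,\zeta^\star)^2\le3mE_k
\le12m\rho R^2\left(1+\frac1{40\rho^2L^2}\right)^{-k}.
\]
Since $R\le\rho$, the method converges to $\zeta^\star$ at rate $C\rho^2L^2$.

\section{Error bounds}\label{s-eb}

\subsection{Perturbed data}
We now prove Theorem~1. By \eqref{e-mono}, saddle points depend monotonically on
the data, so the calmness lemma applies. Used directly, in dimension $m+D$, it
would give an error bound polynomial in $m$. We instead use it twice in low
dimension, once for perturbations larger than $\delta$ and once for smaller ones.

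\paragraph{Reduction to boxes.}
Draw each entry of $\pi$ by picking a point uniformly under the graph of its
density. Given the height of the point, entry $j$ is uniform on a superlevel set
of the density. By unimodality this set is an interval, say of length $\ell_j$.
The height lies in $[0,\Phi]$ and its density equals that length, so
$\Expect(1/\ell_j)\le\Phi$.

\paragraph{Coarse scale.}
Fix $b$, and consider the pairs
$((q',\kappa',c'),(-x,-\lambda,\tilde y))$, where $\zeta$ is a bounded saddle
point for $(q',\kappa',c',b)$. By \eqref{e-mono} they form a monotone relation in
dimension $D$. We call $\pi$ \emph{good} if $b$ is spread and this relation is
$L_0$-calm at $(q,\kappa,c)$, where
\[
L_0=600D^3R_1\Phi/\eta.
\]
By the lemma and \S\ref{s-spread}, $\pi$ is good with probability at least
$1-2\eta/3$.

Let $\pi$ be good, with a bounded saddle point $\zeta^\star$. Let $\zeta$ be a
bounded saddle point for any $\pi'$, and let $t=\|\pi'-\pi\|_\infty$. Write
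$y=\lambda w'$ with $w'\in\partial\phi(Ax+b')$, and pick any
$w\in\partial\phi(Ax+b)$. Then $(x,\lambda w,\tilde y)$ is a bounded saddle point
for the data
\[
\left(q'+\lambda A^T(w'-w),~~\kappa'+\phi(Ax+b)-\phi(Ax+b'),~~c',~~b\right),
\]
which have the original offsets $b$. By \eqref{e-weights}, these data are within
Euclidean distance $C\sqrt D\,G(t+\delta)$ of $\pi$. Calmness gives
\[
\|(\Delta x,\Delta\lambda,\Delta\tilde y)\|\le CL_0\sqrt D\,G(t+\delta).
\]
The loss vectors $Ax+b'$ and $Ax^\star+b$ differ by at most $\|\Delta x\|+t$ in
each entry. Using \eqref{e-weights} again,
\[
\|\Delta y\|_1\le|\Delta\lambda|+24G(2\|\Delta x\|+2t+\delta).
\]
We conclude that, for good $\pi$,
\begin{equation}\label{e-coarse}
\dist(\zeta,\zeta^\star)\le L_1(\|\pi'-\pi\|_\infty+\delta),\qquad
L_1=CD^{7/2}G^3\sqrt\rho/\eta.
\end{equation}
We take $C\ge1$, so $L_1\ge D$. This proves \eqref{e-eb}, with constant $2L_1$,
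when $\|\pi'-\pi\|_\infty\ge\delta$.

\paragraph{Fine scale.}
Split the $j$th interval into $\lceil\ell_j/\delta\rceil$ equal pieces, and
condition also on the piece that contains $\pi_j$. Then $\pi$ is uniform on a box
$\mathcal B$, whose sides satisfy $\ell_j'\le\delta$ and
$\delta/\ell_j'\le1+\delta/\ell_j$.

We need only consider boxes that contain a good vector with a bounded saddle
point. For each such box, choose one such vector $\hat\pi$, a bounded saddle
point $\hat\zeta$ for it, and $\hat w\in\partial\phi(\hat z)$, where
$\hat z=A\hat x+\hat b$. These choices depend on $\mathcal B$ and not on the
position of $\pi$ within it. Define
\[
\mathcal J=\{i\mid|\hat z_i-\psi(\hat z)|\le10L_1\delta\}.
\]
By \eqref{e-count}, $D+|\mathcal J|\le D_1$, where $D_1=12sL_1$.

Let $\zeta$ be a bounded saddle point for some $\pi'$ with
$\|\pi'-\hat\pi\|_\infty\le2\delta$. Applying \eqref{e-coarse} at $\hat\pi$ gives
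$\dist(\zeta,\hat\zeta)\le3L_1\delta$, and hence
$\|Ax+b'-\hat z\|_\infty\le5L_1\delta$. By \eqref{e-weights},
\begin{equation}\label{e-frozen}
y_i=\lambda\hat w_i,\qquad i\notin\mathcal J.
\end{equation}
So the scenarios outside $\mathcal J$ act only through $\lambda$. Consider the
pairs
\begin{equation}\label{e-reduced}
\Big(\big(q',~\kappa'-{\textstyle\sum_{i\notin\mathcal J}}\hat w_ib_i',~c',~
b'_{\mathcal J}\big),~~(-x,\,-\lambda,\,\tilde y,\,y_{\mathcal J})\Big),
\end{equation}
taken over all such $\pi'$ and $\zeta$. By \eqref{e-mono} and \eqref{e-frozen}
they form a monotone relation. Its dimension is at most $D_1$, and its values lie
in a cube of side $6L_1\delta$.

Given $\mathcal B$ and the $b_i$ with $i\notin\mathcal J$, the first component of
\eqref{e-reduced} at $\pi'=\pi$ is uniform on a box with
$\delta\Lambda\le D_1+\delta\sum_j1/\ell_j$, where the sum is over all $m+D$
entries of $\pi$. The expectation of the right-hand side is at most
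\[
D_1+\delta\Phi(m+D)\le D_1+sD\le2D_1.
\]
We apply the lemma and average over the conditioning. The factor $\delta$ in the
size of the cube cancels the factor $1/\delta$ in $\Lambda$. Except with
probability $\eta/3$, the relation \eqref{e-reduced} is $L_2$-calm at the point
corresponding to $\pi$, where
\[
L_2=3600D_1^3L_1/\eta.
\]

\paragraph{Combining the scales.}
Suppose that $\pi$ is good, that it has a bounded saddle point $\zeta^\star$, and
that this calmness holds. Let $\zeta$ be a bounded saddle point for $\pi'$, with
$t=\|\pi'-\pi\|_\infty\le\delta$. Both $\pi$ and $\pi'$ are within $2\delta$ of
$\hat\pi$, and their first components in \eqref{e-reduced} are within Euclidean
distance $2\sqrt{D_1}\,t$. Using \eqref{e-frozen},
\[
\dist(\zeta,\zeta^\star)
\le\|(\Delta x,\Delta\lambda,\Delta\tilde y,\Delta y_{\mathcal J})\|_1
\le2D_1L_2t.
\]
Larger $t$ are covered by \eqref{e-coarse}. So with probability at least
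$1-\eta$, $b$ is spread and $\pi$ has error bound
$L=2D_1L_2\le Cs^4L_1^5/\eta$. The rate $C\rho^2L^2$ from \S\ref{s-conv} is the
one in Theorem~1.

\subsection{Random losses only}
We now prove Theorem~2. For $y\in\mathcal Y$, let
\[
g(Y)=\min_x\left((1/2)x^TPx+q^Tx+y^T(Ax+b-\kappa\ones)+\tilde y^T(Bx+c)\right)
-S(\tilde y)
\]
be the dual function. If $\zeta^\star$ is a solution of size at most $R$,
completing the square gives
\begin{equation}\label{e-gap}
g(Y^\star)-g(Y)=H(y)+\tilde H(\tilde y)+\tfrac12\|P^{-1/2}K^T(Y-Y^\star)\|^2.
\end{equation}

\paragraph{Isolation.}
Fix $i$ and all offsets other than $b_i$. Let $U(t)$ be the supremum of $g$ when
$b_i=t$. Since $b_i$ enters only through the term $b_iy_i$, either $U$ is
infinite everywhere, and there is no solution, or $U$ is finite and convex with
slopes in $[0,R/(\theta m)]$.

In the second case, apply the maximal inequality to the measure $U''$. Outside a
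set of $t$ of length $CR/(\theta mM)$, the function $U$ is differentiable at $t$
and
\[
U(t+h)\le U(t)+hU'(t)+Mh^2/2\quad\mbox{for all }h.
\]
We take $M=CG/\eta$. By a union bound, this holds at $t=b_i$ for all $i$, except
with probability $\eta/3$. In that case $U'(b_i)=y_i^\star$. Since
$U(b_i+h)\ge g(Y)+hy_i$, the choice $h=(y_i-y_i^\star)/M$ gives
\begin{equation}\label{e-isol}
\|y-y^\star\|_\infty^2\le2M(g(Y^\star)-g(Y)).
\end{equation}

\paragraph{Error bound.}
Suppose that \eqref{e-isol} holds, that $b$ is spread, and that $\zeta^\star$
satisfies the hypotheses of Theorem~2. Let $\zeta$ be a bounded saddle point for
$\pi'$, and let
\[
t=\|\pi'-\pi\|_\infty,\qquad
\Omega=2\sqrt D\,t\dist(\zeta,\zeta^\star)+\gamma Dt^2.
\]
By \eqref{e-mono},
$\Delta x^TP\Delta x+H(y)+\tilde H(\tilde y)+\gamma\|\Delta q\|^2\le\Omega$.
Since $K^T\Delta Y=-P\Delta x-\Delta q$, the gap \eqref{e-gap} is at most
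$\Omega$ too. Outside $\mathcal I$ we have $\tilde y_j^\star=0$, and
$\|\tilde y_{\mathcal I^c}\|_1\le\gamma\tilde H(\tilde y)$. Therefore
\[
\|\Delta x\|^2\le\gamma\Omega,\qquad
\|K^T\Delta Y\|^2\le2\gamma\Omega,\qquad
\|\Delta\tilde y_{\mathcal I^c}\|^2\le R_1\gamma\Omega.
\]

Let $v=\Delta y-\Delta\lambda\,w^\star=y-\lambda w^\star$. We use \eqref{e-far}
on the far scenarios and \eqref{e-isol} on the near ones, and get
\[
\|v\|_1\le14\sqrt{G\Omega}+s\sqrt{2M\Omega}+\frac s{\theta m}|\Delta\lambda|.
\]
We also have
\[
\Delta\lambda\,A^Tw^\star+B_{\mathcal I}^T\Delta\tilde y_{\mathcal I}
=K^T\Delta Y-A^Tv-B_{\mathcal I^c}^T\Delta\tilde y_{\mathcal I^c}.
\]
The left-hand side has norm at least
$\|(\Delta\lambda,\Delta\tilde y_{\mathcal I})\|/\gamma$. Since
$s/(\theta m)\le1/(2\gamma)$, the multiple of $|\Delta\lambda|$ in the bound on
$\|A^Tv\|\le\|v\|_1$ can be moved to the left. Collecting these estimates,
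\[
\dist(\zeta,\zeta^\star)^2\le Z\Omega,\qquad Z=C\gamma^3(s^2G/\eta+R_1).
\]
Solving this quadratic inequality gives
$\dist(\zeta,\zeta^\star)\le3Z\sqrt D\,t$. This is \eqref{e-eb} at
$\zeta^\star$, which is the only case used in \S\ref{s-conv}. The rate
$C\rho^2Z^2D$ is the one in Theorem~2.

\section{A lower bound for classical step sizes}\label{s-lower}
We show that the long steps are needed, using a problem with one variable.

\paragraph{Problem instances.}
Take $n=1$, $P=0$, and no side constraints. Let $m$ be even and
$1\le\theta m<m/2$. Set $a_i=1$ for $i\le m/2$ and $a_i=-1$ otherwise. Let $b_i$,
$q$, and $\kappa$ be independent and uniform on $[0,1]$, $[-2,-1]$, and $[2,3]$.

For $x\ge1$ the $\theta m$ largest losses all lie in the first half. The solution
is almost surely unique. It has $x^\star\in[1,3]$ and
$\lambda^\star=A^Ty^\star=-q$, and $y^\star$ equals $\lambda^\star/(\theta m)$ at
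the $\theta m$ largest offsets of the first half and zero elsewhere. Theorem~1
applies with $\Phi=1$ and $R=4$. For fixed $\theta$ and $\eta$,
Algorithm~\ref{a-main} reaches accuracy $1/m$ in $O(\log^{16}m)$ iterations.

\paragraph{Methods.}
For $\tau,\sigma>0$ and $\mu\ge0$, define $\mathcal T(x,y)=(x^+,y^+)$ by
\begin{align*}
y^+&=\argmax_{y'\in\mathcal Y}\left((y')^T(Ax+b-\kappa\ones)
-\frac1{2\sigma}\|y'-y\|^2-\frac\mu2(\ones^T(y'-y))^2\right),\\
x^+&=x-\tau\left(q+A^T(2y^+-y)\right),
\end{align*}
where we also allow $R=\infty$ in $\mathcal Y$. This is PDHG, and its classical
step size condition is $\tau\sigma m\le1$. ADMM with penalty $\sigma$ is the case
$\tau\sigma m=1$, $\mu=0$, $R=\infty$. Our method has $\sigma=\mu=1$ and
$\tau\sigma m=m/\rho$.

We consider any sequence with $\zeta^0=0$ in which $\zeta^{k+1}$ is a convex
combination of the points $\zeta^j$ and $2\mathcal T\zeta^j-\zeta^j$, $j\le k$.
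This includes over-relaxation, averaging, Halpern anchoring, and restarts.

\paragraph{Theorem 3.}
\emph{With probability at least $1-\eta$, the following holds for all fixed
$\tau$, $\sigma$, and $\mu$ with $\tau\sigma m\le1$, and all such sequences. If
$\dist(\zeta^k,\zeta^\star)\le1/m$, then $k\ge\sqrt{\eta m}/5$.}

\paragraph{Primal progress.}
The map $\mathcal T$ is a proximal point step \cite{hy} in the seminorm
\[
|\zeta|^2=x^2/\tau+2xA^Ty+\|y\|^2/\sigma+\mu(\ones^Ty)^2
\ge(x+\tau A^Ty)^2/\tau,
\]
where the inequality uses $\tau\sigma m\le1$. Hence $2\mathcal T-I$ is
nonexpansive in this seminorm. Since $b-\kappa\ones$ is negative,
$\mathcal T(0)=(-\tau q,0)$, and $|\mathcal T(0)|\le2\sqrt\tau$. By induction
$|\zeta^k|\le4k\sqrt\tau$, so $|x^k+\tau A^Ty^k|\le4k\tau$.

If $\dist(\zeta^k,\zeta^\star)\le1/m\le1/4$, then $x^k\ge3/4$ and $A^Ty^k>0$.
This requires $k\tau\ge3/16$.

\paragraph{Dual progress.}
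Let $i$ and $j$ index the $\theta m$th and $(\theta m+1)$th largest offsets in
the first half. Their gap has mean less than $2/m$, so
$b_i-b_j\le2/(\eta m)$ with probability at least $1-\eta$.

Let $v=y+\sigma(Ax+b)$. The vector $y^+$ is the projection of $v$ onto
$(\ones^Ty^+)\mathcal W$. It is therefore obtained by applying one nondecreasing
$1$-Lipschitz function $\chi$ to every entry of $v$. The function
$t\mapsto2\chi(t)-t$ is $1$-Lipschitz, and $a_i=a_j$, so
\[
|(2y^+-y)_i-(2y^+-y)_j|\le|v_i-v_j|+\sigma(b_i-b_j)
\le|y_i-y_j|+2\sigma(b_i-b_j).
\]
By induction, $|y_i^k-y_j^k|\le4k\sigma/(\eta m)$. Since
$y_i^\star-y_j^\star\ge2/m$, accuracy $1/m$ requires $k\sigma\ge\eta/4$.

Multiplying the two requirements gives
$k^2\ge3\eta/(64\tau\sigma)\ge3\eta m/64$, which proves Theorem~3.

\section{Extensions and variations}\label{s-ext}

\paragraph{Sampled problems.}
Fix $P\succ0$, $q$, $\kappa$, and the side constraints, and let the $(a_i,b_i)$
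be independent draws from one distribution. Suppose that $\Expect|b_i|<\infty$,
that $\|a_i\|$ has a finite exponential moment, and that the conditional density
of $b_i$ given $a_i$ is uniformly bounded. The loss then has no atoms, so the
population CVaR is differentiable in $x$. Suppose the population problem is
feasible, and that at its solution the CVaR gradient and the active rows of $B$
are linearly independent.

Linear independence provides a feasible point with CVaR below $\kappa$. So,
almost surely, the sampled problems eventually have solutions, and $x^\star$
converges to the population solution \cite[\S5.1]{sdr}. The subgradients
$A^Tw^\star$ converge to the population gradient \cite[Theorem~24.5]{rock}. The
singular value condition of Theorem~2 thus eventually holds with a constant
$\gamma$, and stationarity bounds the multipliers.

Dividing $(A,b,\kappa)$ by a constant multiple of $\log m$ gives $\|a_i\|\le1$
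for all $i$ with probability $1-o(1)$, and makes $\Phi$, $R$, and $\gamma$ of
order $\log m$. We apply Theorem~2 conditionally on $A$. With probability
$1-\eta-o(1)$, the method converges to the exact solution of the sampled problem
at a rate polylogarithmic in $m$, with no added noise. In portfolio optimization,
the budget constraint $\ones^Tx=1$ supplies the offset: we take $b_i$ to be the
average loss of the assets in scenario $i$. Its conditional density is bounded
when returns follow a finite mixture of nondegenerate Gaussians.

\paragraph{Other objectives and constraints.}
The proof of Theorem~1 uses $x\mapsto Px$ and $\partial S$ only as monotone
relations with closed graphs. It holds with the same bound when $(1/2)x^TPx$ is
replaced by any closed proper convex function, and $[l,u]$ by any nonempty closed
convex set. The update \eqref{e-x} becomes a proximal step. Second-order cone and
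semidefinite side constraints are examples.

\paragraph{Monotone inclusions.}
The calmness lemma is not specific to CVaR. Let $F$ be maximal monotone on
$\reals^N$, and let $\xi$ have independent entries with unimodal densities
bounded by $\Phi$. Run the proximal point method for $\xi\in F(z)$ from $z^0=0$,
with unit step. If there is a solution with $\|z^\star\|\le R$, the iterates have
norm at most $2R$ and satisfy $\xi+z^k-z^{k+1}\in F(z^{k+1})$. We apply the lemma
to the part of $F^{-1}$ with values of norm at most $2R$. Except with probability
$\eta$, it gives $\|z^{k+1}-z^\star\|\le L\|z^{k+1}-z^k\|$ with
$L=400N^3R\Phi/\eta$. The squared error then shrinks by a factor of at least
$1+L^{-2}$ in each step.

\paragraph{Limitations.}
The exponents in Theorems~1 and~2 are too large to predict iteration counts at
practical sizes, and we report no numerical experiments. The method needs upper
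bounds $R$ and $\Phi$, although overestimates cost only polynomially. We do not
cover singular $P$ when only $b$ is random, as in unregularized quantile
regression. Theorem~3 concerns primal-dual accuracy and fixed step sizes, so it
does not cover rules that change the penalty during the run, such as the residual
balancing used in \cite{cvqp}.

\end{document}
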